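# Constant versus Time-Varying Nudges for Launching Adoption in Coupled Adoption-Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares constant and time-varying opinion nudges in the adoption-opinion model of Alutto, Xu, Dabbene, Ishii and Ravazzi. The measure of comparison is the smallest per-step budget that launches adoption from arbitrarily small seeds. On reciprocal (undirected) physical networks, we prove that the best constant policy needs at most $K\Phi$ times the budget of the best time-varying policy, predictive controllers included. The factor $K$ depends only on how the transition rates compare. The factor $\Phi$ depends only on the opinion layer and equals one when that layer is well mixed. If susceptibles do not become dissatisfied and the dismissing rate $\delta$ is common, then $K=1+\delta$, and no factor below $2/(2-\delta)$ is valid. The main tool is a stability theorem for positive switched systems with symmetric coupling and switched row gains. In continuous time and with a common decay rate, such systems are stable under arbitrary switching exactly when the convex hull of the modes is Hurwitz. Reciprocity is essential. On directed networks of subexponential growth with nondegenerate rates, a moving campaign of bounded budget succeeds whenever nudging everybody succeeds with a margin. Constant policies can need a budget linear in the network size, even under an arbitrarily small bias.

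## I. Introduction

Public campaigns for sustainable behaviors can reach only part of a population at a time. A planner must therefore choose between funding the same communities permanently and moving the effort as adoption evolves. The second option needs monitoring and repeated optimization, so it is important to know how much it can save.

Alutto et al. [1] study this choice in a two-layer model that couples compartmental adoption, related to [4], with Friedkin–Johnsen opinions [5]. They nudge opinions under a per-step budget and find in simulations that Model Predictive Control (MPC) outperforms a constant policy. The extended version [2] treats recursive feasibility and convergence of MPC, and [3] derives optimality conditions for competing technologies. These works do not bound the advantage of time-varying policies. For other spreading models, static allocation is studied in [6], [7] and dynamic allocation in [8], [9].

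For small seeds, the question concerns a positive switched system: can switching produce growth when no constant mixture of the modes does? The conjecture that it cannot, which goes back to [10], holds in dimension two [11] and fails from dimension three on [12]. Modes with rank-one differences are considered in [13]. In [14], a three-dimensional example is given in which a periodic control beats every constant one. Positivity alone therefore does not settle the question.

We show that reciprocity of the physical contacts limits what switching can achieve. The contributions are the following.

1. We prove stability criteria for reciprocal networks with switched row gains (Theorem 1). With a common decay rate, the convex-hull criterion holds in every dimension in continuous time. In discrete time it holds up to the sharp factor $1-\delta/2$.
2. For the full nonlinear model on a reciprocal physical network, we bound the ratio between the constant and time-varying launching budgets (Theorem 2). The bound does not involve the physical network, the adoption rates or the feedback of adoption on opinions, other than through the weights of the opinion layer.
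3. With a common dismissing rate and no dissatisfaction among susceptibles, we obtain a sharp comparison of reproduction numbers (Theorem 3). It follows that the time-varying budget is NP-hard to compute.
4. For possibly directed networks of subexponential growth, we construct a feedback law with a budget independent of the network size (Theorem 4). It needs nondegenerate rates and a margin above the threshold. On a slightly biased ring, constant policies need almost the whole network.

Summing a quadratic form over time, as we do for Theorem 1, is a classical idea from multiplier theory [15]. The step specific to this paper is to write that form as a sum over nonnegative time windows, each of which acts as one constant policy. The mechanism of Theorem 4 is the known distinction between convective and absolute instability [16].

Section II describes the model, Section III gives the stability results, and Section IV compares the policies. Section V discusses what remains open.

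### A. Notation

The all-1 vector is $\mathbf 1$, $J=\mathbf 1\mathbf 1^\top/n$, and $\rho$ is the spectral radius. Inequalities, products, square roots, maxima ($\vee$) and minima ($\wedge$) of vectors are entrywise. Inside a matrix product, a gain vector $r$ stands for $\mathrm{diag}(r)$. We write $y_+=\max\{y,0\}$.

## II. Model Description

### A. Adoption dynamics

Community $j\in\{1,\dots,n\}$ has fractions $s_j$, $a_j$ and $d_j=1-s_j-a_j$ of susceptibles, adopters and dissatisfied individuals, and an opinion $x_j\in[0,1]$. As in [1], with right-hand sides evaluated at time $t$,

$$
\begin{aligned}
s_j(t+1)&=s_j-\beta_jx_js_j(Wa)_j+\gamma_jx_jd_j-\theta_j(1-x_j)s_j,\\
a_j(t+1)&=(1-\delta_j)a_j+\beta_jx_js_j(Wa)_j,
\end{aligned}\tag{1}
$$

where $W$ is the physical interaction matrix.

### B. Opinion dynamics

Let $p=x(0)\in[0,1]^n$ be the predisposition and $\tilde W$ the social interaction matrix. Opinions follow

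$$
x(t+1)=A(p+u(t))+\Lambda\tilde Wx(t)+\Xi Wa(t).\tag{2}
$$

The matrices $A,\Lambda,\Xi,\Delta,\Theta$ are diagonal with entries $\alpha_j,\lambda_j,\xi_j,\delta_j,\theta_j$, and $A+\Lambda+\Xi=I$. With budget $C$, the nudge lies in

$$
\mathcal U(C)=\{u:\ 0\le u\le\bar u,\ \mathbf 1^\top u\le C\},\qquad \bar u=\mathbf 1-p.
$$

**Assumption 1.** The matrices $W,\tilde W$ are row-stochastic and $W$ is irreducible. For all $j$, we have $\alpha_j,\beta_j\in(0,1]$, $\delta_j\in(0,1)$, $\gamma_j>0$, $\lambda_j,\xi_j,\theta_j\ge0$ and $\gamma_j+\theta_j<1$.

All states then remain in $[0,1]$. Set $\lambda=\max_j\lambda_j<1$ and

$$
G_k=(\Lambda\tilde W)^kA,\qquad G=\sum_{k\ge0}G_k,\qquad x^*=Gp.
$$

Since $A\mathbf 1+\Lambda\tilde W\mathbf 1\le\mathbf 1$, we have $G\mathbf 1\le\mathbf 1$. Hence

$$
\sum_{k\ge\ell}G_k\mathbf 1=(\Lambda\tilde W)^\ell G\mathbf 1\le\lambda^\ell\mathbf 1.\tag{3}
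$$

### C. Launching budgets

Define

$$
\psi_j(y)=\gamma_jy+\theta_j(1-y),\qquad \sigma_j(y)=\frac{\gamma_jy}{\psi_j(y)},\qquad h_j(y)=\frac{\beta_j}{\delta_j}\,y\,\sigma_j(y),
$$

with $\sigma_j\equiv1$ if $\theta_j=0$. Each $h_j$ is continuous and strictly increasing on $[0,1]$. For $r\ge0$, let $R(r)=\rho(rW)$. The reproduction number of a constant nudge, and its best value under budget $C$, are

$$
R_0(u)=R\big(h(x^*+Gu)\big),\qquad \mathcal R(C)=\max_{u\in\mathcal U(C)}R_0(u).
$$

The number used in [1] is $\rho(I-\Delta+\Delta rW)$ with $r=h(x)$. It lies on the same side of $1$ as $R(r)$.

**Assumption 2.** Nudging everybody works: $R_0(\bar u)>1$.

A budget $C$ *launches adoption* if there is $\eta>0$ with the following property. For every initial state with $a(0)>0$, some sequence $u(t)\in\mathcal U(C)$ gives $\limsup_t\|a(t)\|_\infty\ge\eta$. The sequence may depend on the initial state, so all feedback laws are covered. We compare

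$$
C_{\rm dyn}=\inf\{C:\ C\text{ launches adoption}\},\qquad C_{\rm con}=\min\{C:\ \mathcal R(C)\ge1\}.
$$

Two comparisons will be used. Let $F_j(s,y)=(1-\psi_j(y))s+\gamma_jy$. On $[0,1]^2$ this function is nondecreasing in both variables and $1$-Lipschitz in $y$. By (1),

$$
s_j(t+1)=F_j(s_j,x_j)-\gamma_jx_ja_j-\beta_jx_js_j(Wa)_j.
$$

Thus, if $\|a(t)\|_\infty\le\eta$, then for every $y\in[0,1]$,

$$
\sigma_j(y)-s_j(t+1)\le(1-\psi_j(y))\big(\sigma_j(y)-s_j(t)\big)+(y-x_j(t))_++2\eta.\tag{4}
$$

For the upper comparison, fix $\eta\in(0,1]$ and a control sequence. Let $x^\eta$ solve (2) with $Wa$ replaced by $\eta\mathbf 1$. Let $s^\eta(t+1)=F(s^\eta(t),x^\eta(t))$ with $s^\eta(0)=\mathbf 1$, and put $r_j^\eta=\beta_jx_j^\eta s_j^\eta/\delta_j$. Consider the linear system

$$
a(t+1)=(I-\Delta)a(t)+\Delta\,r(t)Wa(t).\tag{5}
$$

We call (5) *uniformly stable* over a family of gain sequences if $\sum_{t\ge t_0}\|a(t)\|^2\le c\|a(t_0)\|^2$ for all nonnegative solutions and initial times, with one constant $c$. This is equivalent to uniform exponential stability.

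**Lemma 1.** Suppose that, for some $\eta$ and $t_0$, system (5) is uniformly stable from time $t_0$ on, over the gains $r^\eta$ of a family of controls. Then, in (1)–(2), every sufficiently small seed dies out under all these controls.

*Proof.* Let $a^\eta$ solve (5) with gains $r^\eta$ and $a^\eta(0)=a(0)$. Each of the first $t_0$ steps at most doubles the maximum norm. Hence $a^\eta(t)\to0$ and $\|a^\eta(t)\|_\infty\le c'\|a(0)\|_\infty$, with $c'$ independent of the control. If $c'\|a(0)\|_\infty\le\eta$, induction gives $x\le x^\eta$, $s\le s^\eta$ and $a\le a^\eta$. ∎

If $\Xi=0$, then $x^\eta=x$, and the conclusion holds for seeds of any size. In general, set $u(t)=0$ for $t<0$ and

$$
\hat x(t)=x^*+\sum_{k\ge0}G_ku(t-1-k),\qquad t\in\mathbb Z.
$$

Since $\lambda_j+\xi_j\le1$, induction gives

$$
x(t)\ge\hat x(t)-\lambda^t\mathbf 1,\qquad x^\eta(t)\le\hat x(t)+(\eta+\lambda^t)\mathbf 1.\tag{6}
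$$

**Proposition 1.** Under Assumptions 1 and 2, $C_{\rm con}$ is the infimum of the budgets at which a constant nudge launches adoption. In particular, $C_{\rm dyn}\le C_{\rm con}$.

*Proof.* Fix $u$ and let $y=x^*+Gu$.

Suppose $R_0(u)<1$. By (6) and monotonicity of $F$, we have $\limsup_t r^\eta(t)\le h((y+\eta\mathbf 1)\wedge\mathbf 1)$. Lemma 1 applies for small $\eta$, so $u$ does not launch adoption.

Suppose $R_0(u)>1$ and $\|a(t)\|_\infty\le\eta$ eventually. Then $\liminf x(t)\ge y$. By (4), $\liminf s_j(t)\ge\sigma_j(y_j)-2\eta/\psi_j(y_j)$ whenever $y_j>0$. For small $\eta$, it follows that eventually $a(t+1)\ge Ma(t)$ with $M\ge0$ and $\rho(M)>1$. Since $a(t)>0$, this is a contradiction, so $u$ launches adoption.

Finally, suppose $R_0(u)=1$, and replace $u$ by $(1-\varepsilon)u+\varepsilon\bar u$. The new gain vector is positive and dominates the old one. It differs from the old one by Assumption 2. The Perron–Frobenius theorem gives $R_0>1$. ∎

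## III. Stability results

This section concerns system (5) under the following property.

**Assumption 3 (reciprocity).** There is $\pi>0$ such that $\pi_iW_{ij}=\pi_jW_{ji}$ for all $i,j$.

It holds whenever $W$ is obtained by normalizing the rows of a symmetric contact matrix. In this section $W$ may be any nonnegative matrix satisfying Assumption 3.

We use the inner product $\langle v,w\rangle=\sum_j\pi_jv_jw_j$ and its norm. Then $W$ is self-adjoint and

$$
R(r)=\|\sqrt r\,W\sqrt r\|.\tag{7}
$$

The function $R$ is continuous and nondecreasing, but in general neither convex nor concave; see [7].

### A. Criteria for arbitrary switching

Let

$$
N=\left\lceil\frac{\ln(1-\max_j\delta_j)}{\ln(1-\min_j\delta_j)}\right\rceil.
$$

When all $\delta_j$ equal $\delta$, we write $q=1-\delta$ and use two sequences of weights:

$$
g_0=\tfrac\delta2,\quad g_k=\delta\big(1-\tfrac\delta2\big)q^{k-1};\qquad g'_0=\delta,\quad g'_k=\delta q^{k-1}\qquad(k\ge1).
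$$

They sum to $1$ and $1+\delta$, respectively.

**Theorem 1.** Let Assumption 3 hold, let $r(t)\in[0,b]^n$ for $t\in\mathbb Z$, and let $\mu\in(0,1)$. Each of the following conditions makes (5) uniformly stable, with a constant depending only on $W,\Delta,b,\mu$.

(i) $\Delta=\delta I$, and $R\big(\sum_kg_kr(t-k)\big)\le\mu(1-\delta/2)$ for all $t$.

(ii) $\Delta=\delta I$, and $R(\hat r(t))\le\mu$ for all $t$. Here $\hat r_j(t)$ is the supremum of $\sum_kc_kr_j(t-k)$ over weights with $0\le c_k\le g'_k$ and $\sum_kc_k=1$.

(iii) $R\big(r(\tau_0)\vee\dots\vee r(\tau_N)\big)\le\mu$ for all times $\tau_0,\dots,\tau_N$.

*Proof.* We start with the part common to (i) and (ii). Take initial time $0$ and a horizon $T$. For $0\le t\le T$, let

$$
v(t)=\sqrt{r(t)}\,Wa(t),\qquad f(t)=\sqrt{r(t)}\,v(t),
$$

and set both to zero at other times. For $0\le t\le T$,

$$
a(t)=q^ta(0)+\delta\sum_{t'<t}q^{t-t'-1}f(t').\tag{8}
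$$

Put

$$
E=\sum_t\|v(t)\|^2,\qquad Q=\delta\sum_{t'<t}q^{t-t'-1}\langle f(t),Wf(t')\rangle.
$$

Since $E=\sum_t\langle f(t),Wa(t)\rangle$, equation (8) and the Cauchy–Schwarz inequality give

$$
E\le c_1\|a(0)\|\sqrt E+Q,\qquad c_1=\|W\|\sqrt{b/(1-q^2)}.
$$

It suffices to prove $Q\le\mu E$. Indeed, this gives $\sqrt E\le c_1\|a(0)\|/(1-\mu)$. Young's inequality in (8) then bounds $\sum_{t\le T}\|a(t)\|^2$ as required, uniformly in $T$.

Let $(e_k)_{k\ge0}$ be any nonnegative weights with $e_k=e_1q^{k-1}$ for $k\ge1$. For $m\ge1$,

$$
\sum_ke_ke_{k+m}=\chi q^{m-1},\qquad \chi=e_1\Big(e_0+\frac{e_1q}{1-q^2}\Big).
$$

Hence $Z:=\sum_{k\ne l}e_ke_l=2\chi/\delta$. Because $W$ is self-adjoint,

$$
\sum_{\tau\in\mathbb Z}\ \sum_{k\ne l}e_ke_l\,\langle f(\tau-k),Wf(\tau-l)\rangle=ZQ.\tag{9}
$$

*(i)* Take $e=g$, for which $Z=1-\delta/2$. Define

$$
\bar f(\tau)=\sum_kg_kf(\tau-k),\quad m(\tau)=\sum_kg_kr(\tau-k),\quad y(\tau)^2=\sum_kg_kv(\tau-k)^2.
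$$

The terms with $k=l$ omitted from (9) are nonnegative, so $ZQ\le\sum_\tau\langle\bar f(\tau),W\bar f(\tau)\rangle$. By Cauchy–Schwarz, $0\le\bar f\le\sqrt m\,y$ entrywise. Using $W\ge0$ and (7),

$$
ZQ\le\sum_\tau R(m(\tau))\,\|y(\tau)\|^2\le\mu ZE.
$$

*(ii)* Take $e=g'$, and define

$$
y(\tau)^2=\sum_ke_k(1+\delta-e_k)\,v(\tau-k)^2,
$$

so that $\sum_\tau\|y(\tau)\|^2=ZE$. For each $k$ we have $1+\delta-e_k\ge1$. The weights $c_l=e_l/(1+\delta-e_k)$ for $l\ne k$, with $c_k=0$, are therefore admissible in the definition of $\hat r$. It follows that

$$
\sum_{k\ne l}e_ke_l\,v_i(\tau-k)^2\,r_j(\tau-l)\le y_i(\tau)^2\,\hat r_j(\tau)\qquad\text{for all }i,j.
$$

Now pair each factor $v$ with the gain of the other community:

$$
f_i(\tau-k)f_j(\tau-l)=\Big[v_i(\tau-k)\sqrt{r_j(\tau-l)}\Big]\Big[v_j(\tau-l)\sqrt{r_i(\tau-k)}\Big].
$$

Cauchy–Schwarz gives

$$
\sum_{k\ne l}e_ke_lf_i(\tau-k)f_j(\tau-l)\le\big(\sqrt{\hat r_i}\,y_i\big)(\tau)\,\big(\sqrt{\hat r_j}\,y_j\big)(\tau).
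$$

Multiply by $\pi_iW_{ij}$ and sum over $i,j,\tau$. By (7) and (9), $ZQ\le\mu ZE$.

*(iii)* By uniform continuity of $R$, we may add a small $\varepsilon\mathbf 1$ to all gains and enlarge $\mu<1$ slightly. This only increases the solutions. Let $q_j=1-\delta_j$ and $P_j(l)=\delta_jq_j^l$ for $l\ge0$. Define

$$
m_j(t)=\sum_lP_j(l)\,r_j(t-1-l),\qquad V(t)=\sum_j\frac{\pi_ja_j(t)^2}{\delta_jm_j(t)}.
$$

Since $m_j(t+1)=q_jm_j+\delta_jr_j$, Cauchy–Schwarz gives

$$
\frac{a_j(t+1)^2}{m_j(t+1)}\le q_j\frac{a_j^2}{m_j}+\delta_jr_j(Wa)_j^2.
$$

Consequently,

$$
V(t+1)-V(t)\le-\big(1-\|\sqrt{r(t)}\,W\sqrt{m(t)}\|^2\big)\,\big\|a(t)/\sqrt{m(t)}\big\|^2.\tag{10}
$$

Let $q_*=\max_jq_j$ and $P(l)=(1-q_*)q_*^l$. Write $q_j=q_*^{n_j}$, where $1\le n_j\le N$. For a set $D$ of lags, let $I_D=\bigcup_{l\in D}(q_*^{l+1},q_*^l]$, which has length $P(D)$. Then

$$
P_j(D)=\int_{I_D}n_jz^{n_j-1}\,dz\ge P(D)^{n_j}\ge P(D)^N.
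$$

Draw $l_1,\dots,l_N$ independently from $P$ and set $r^\vee=\bigvee_ir(t-1-l_i)$. Apply the last inequality to the sublevel sets of $l\mapsto r_j(t-1-l)$ and integrate over the level. This gives $m(t)\le\mathbb E\,r^\vee$.

The map $m\mapsto\|\sqrt r\,W\sqrt m\|^2=\|\sqrt r\,WmW\sqrt r\|$ is convex and nondecreasing. Therefore

$$
\|\sqrt{r(t)}\,W\sqrt{m(t)}\|^2\le\mathbb E\,\|\sqrt{r(t)}\,W\sqrt{r^\vee}\|^2\le\mathbb E\,R(r(t)\vee r^\vee)^2\le\mu^2.
$$

Since $\varepsilon\le m_j\le b+\varepsilon$, summing (10) proves the claim. ∎

### B. The convex-hull criterion

**Corollary 1.** Let Assumption 3 hold, let $\mathcal K\subset\mathbb R^n_+$ be compact and convex, and let $\Delta=\delta I$.

(i) System (5) is uniformly stable over all sequences in $\mathcal K$ if $\max_{\mathcal K}R<1-\delta/2$. For each $\delta$, this threshold is the best possible.

(ii) The system $\dot a=-\delta a+\delta\,r(t)Wa$ is uniformly exponentially stable over all measurable $r(t)\in\mathcal K$ if and only if $-I+rW$ is Hurwitz for every $r\in\mathcal K$.

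*Proof.* Sufficiency in (i) is Theorem 1(i). For sharpness, take $W=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\mathcal K=\{r\ge0:r_1+r_2\le2-\delta\}$. Then $\max_{\mathcal K}R=1-\delta/2$. The gain $(2-\delta,0)$ maps the state $(q,1)$ to $(1,q)$, and the gain $(0,2-\delta)$ maps it back.

In (ii), necessity is clear, and the Hurwitz condition means $\mu:=\max_{\mathcal K}R<1$. Repeat the proof of Theorem 1(i) with integrals, extending $r$ to the past inside $\mathcal K$. Now

$$
Q=\delta\iint_{t'<t}e^{-\delta(t-t')}\langle f(t),Wf(t')\rangle\,dt'\,dt.
$$

The window $g(t)=\delta e^{-\delta t}$, $t\ge0$, has integral $1$ and autocorrelation $\frac\delta2e^{-\delta|t|}$. Hence $\bar f=g*f$ satisfies $\int\langle\bar f,W\bar f\rangle=Q$. As $g*r\in\mathcal K$, we get $Q\le\mu E$, and then $\int_0^\infty\|a\|^2\le c\|a(0)\|^2$. The coefficients are bounded and $c$ is independent of $r(\cdot)$, so uniform exponential stability follows. Solutions of mixed sign are dominated by nonnegative ones. ∎

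## IV. Constant versus time-varying control

Assumptions 1 and 2 are in force throughout this section.

### A. The opinion layer

Nudges sent at different times can arrive at a community together. To account for this, let

$$
\mathcal X(C)=\Big\{x^*+\sum_{k\ge0}G_ku_k:\ u_k\in\mathcal U(C)\Big\}.
$$

The *focusing factor* $\Phi$ is the least number $\Phi\ge1$ such that, for every $C$, every $x\in\mathcal X(C)$ satisfies $x\le x^*+Gu$ for some $u\in\mathcal U(\Phi C)$. The least value is attained by compactness. It depends only on $\tilde W,A,\Lambda$ and $p$.

**Lemma 2.** The following hold.

(i) $\Phi\le\sum_kc_k<\infty$, where $c_k=\max\{(G_k)_{ij}/G_{ij}:G_{ij}>0\}$.

(ii) $\Phi=1$ if $\Lambda=0$. Also $\Phi=1$ if the opinion layer is *well mixed*, meaning that $A=\alpha I$, $\Lambda=\lambda I$ and $\tilde W=\omega I+(1-\omega)J$ with $\omega\in[0,1]$.

(iii) For $\ell\ge1$, every $x\in\mathcal X(C)$ satisfies $x\le x^*+Gu+\lambda^\ell\mathbf 1$ for some $u\in\mathcal U(\ell C)$.

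*Proof.* For (i), take $u=\bar u\wedge\sum_kc_ku_k$. Then $\sum_k(G_k)_{ij}(u_k)_j\le G_{ij}u_j$ for all $i,j$. The series converges by (3).

In (ii), the case $\Lambda=0$ is immediate. In the well-mixed case, enlarge the $u_k$ within $\mathcal U(C)$ until they have the same sum. Put $u=(1-\lambda\omega)\sum_k(\lambda\omega)^ku_k\in\mathcal U(C)$. Since $\tilde W^k=\omega^kI+(1-\omega^k)J$ and $Ju_k=Ju$, we get $\sum_kG_ku_k=Gu$.

For (iii), take $u=u_0\vee\dots\vee u_{\ell-1}$ and use (3). ∎

**Lemma 3.** Let $u(t)\in\mathcal U(C)$, and let $\bar c_\tau\ge0$, $\tau\in\mathbb Z$, have sum $K$. There is $x\in\mathcal X(KC)$ such that $\sum_\tau c_\tau\hat x(\tau)\le x$ for all weights with $0\le c_\tau\le\bar c_\tau$ and $\sum_\tau c_\tau\le1$.

*Proof.* The vector $u_k=\bar u\wedge\sum_\tau\bar c_\tau u(\tau-1-k)$ belongs to $\mathcal U(KC)$ and dominates $\sum_\tau c_\tau u(\tau-1-k)$. Take $x=x^*+\sum_kG_ku_k$. ∎

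Since one $x$ serves all weights, different communities may use different weights.

### B. Reciprocal networks

Let $\psi_-$ and $\psi_+$ be the smallest and largest of the numbers $\gamma_j,\theta_j$, taken over the communities with $\theta_j>0$. Set $\kappa=\psi_+/\psi_-$, or $\kappa=0$ if $\Theta=0$. From now on, $b=\max_j\beta_j/\delta_j$. Define

$$
K=\begin{cases}1+\delta,&\text{if }\Theta=0\text{ and }\Delta=\delta I,\\(N+1)(1+\kappa),&\text{otherwise.}\end{cases}
$$

For example, $K=4$ if the $\delta_j$ coincide and all $\gamma_j,\theta_j$ share one value.

**Theorem 2.** Consider the model (1)–(2) under Assumptions 1–3. Then

$$
C_{\rm dyn}\le C_{\rm con}\le K\,\Phi\,C_{\rm dyn}.\tag{11}
$$

Moreover, whatever the value of $\Phi$, if $C$ launches adoption then

$$
\mathcal R(\ell KC)^2\ge1-2b^2(1+\kappa)\lambda^\ell\qquad\text{for every integer }\ell\ge1.\tag{12}
$$

*Proof.* Let $C$ launch adoption. We claim that

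$$
\sup_{x\in\mathcal X(KC)}R(h(x))\ge1.\tag{13}
$$

Suppose not. By (6), for each $\eta$ there is $t_0$, independent of the control, such that $x^\eta(t)\le\hat x(t)+2\eta\mathbf 1$ for $t\ge t_0$.

*Case $\Theta=0$, $\Delta=\delta I$.* Here $h$ is linear, and we extend it to $\mathbb R^n_+$. For $t\ge t_0$ we have $r^\eta(t)\le r(t):=h(\hat x(t)+2\eta\mathbf 1)$. Apply Lemma 3 with $\bar c_{t-k}=g'_k$. It gives $\hat r(t)\le h(x+2\eta\mathbf 1)$ for some $x\in\mathcal X((1+\delta)C)$. For small $\eta$, uniform continuity yields condition (ii) of Theorem 1 with one $\mu<1$ for all controls. Lemma 1 then contradicts the choice of $C$.

*General case.* Choose $\eta$ and $\mu<1$ such that

$$
R\big(h((x+3\eta\mathbf 1)\wedge\mathbf 1)\big)\le\mu\qquad\text{for all }x\in\mathcal X(KC).
$$

If $\theta_j=0$, then $r_j^\eta=h_j(x_j^\eta)$. If $\theta_j>0$, then $\sigma_j$ is an increasing bijection of $[0,1]$, and we can write $s_j^\eta=\sigma_j(z_j)$. In that case $r_j^\eta\le h_j(x_j^\eta\vee z_j)$.

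To bound $z_j$, use the identities

$$
\sigma_j(y)-\sigma_j(z)=\frac{\gamma_j\theta_j(y-z)}{\psi_j(y)\psi_j(z)},\qquad F_j(s,y)-s=\psi_j(y)(\sigma_j(y)-s).
$$

They turn the recursion for $s_j^\eta$ into

$$
z_j(t+1)-z_j(t)=\psi_j(z_j(t+1))\,\big(x_j^\eta(t)-z_j(t)\big).
$$

The coefficient lies in $[\psi_-,\psi_+]$. Thus $z_j(t)$ is a convex combination of $z_j(t_0)$ and the values $x_j^\eta(t-1-l)$ with $t-1-l\ge t_0$. The first has weight at most $(1-\psi_-)^{t-t_0}$, and the others have weights $c_l\le\psi_+(1-\psi_-)^l$. Hence there is $t_1\ge t_0$, independent of the control, such that

$$
z_j(t)\le\sum_lc_l\,\hat x_j(t-1-l)+3\eta\qquad(t\ge t_1).
$$

Take any times $\tau_0,\dots,\tau_N\ge t_1$. For each $i$, place weight $1$ at $\tau_i$. If $\Theta\neq0$, also place weight $\psi_+(1-\psi_-)^l$ at $\tau_i-1-l$ for every $l\ge0$. The total weight is $(N+1)(1+\kappa)=K$. Lemma 3 provides one $x\in\mathcal X(KC)$ with

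$$
r^\eta(\tau_i)\le h\big((x+3\eta\mathbf 1)\wedge\mathbf 1\big)\qquad\text{for all }i.
$$

Replace $r^\eta(t)$ by $r^\eta(t_1)$ for $t<t_1$. Then Theorem 1(iii) and Lemma 1 give a contradiction. This proves (13).

By (13), $\mathcal R(\Phi KC)\ge1$. Together with Proposition 1, this gives (11).

For (12), let $r,r',r''\in[0,b]^n$ with $r'\le r+\varepsilon\mathbf 1$. Since $\|W\|=1$,

$$
\|\sqrt{r'}\,W\sqrt{r''}\|^2\le\|\sqrt r\,W\sqrt{r''}\|^2+b\varepsilon.
$$

Use this with $r''=r'$, take adjoints, and use it with $r''=r$. We obtain

$$
R(r')^2\le R(r)^2+2b\varepsilon.\tag{14}
$$

For $\theta_j>0$ we have $y\sigma_j'(y)=\sigma_j(y)\theta_j/\psi_j(y)\le\kappa$. So every $h_j$ is $b(1+\kappa)$-Lipschitz. Now (12) follows from (13), (14) and Lemma 2(iii). ∎

Inequality (12) replaces $\Phi$ by a logarithm when there is a margin. Suppose $C$ still launches adoption after all $\beta_j$ are multiplied by $1-\varepsilon$. Then a constant policy with budget $\ell KC$ launches it in the original model as soon as $2b^2(1+\kappa)\lambda^\ell<\varepsilon$. This holds for every social network.

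The next result compares reproduction numbers.

**Theorem 3.** Let Assumptions 1–3 hold, with $\Theta=0$ and $\Delta=\delta I$. If $C$ launches adoption, then

$$
\mathcal R(\Phi C)\ge1-\frac\delta2,\qquad \mathcal R(C)^2\ge\Big(1-\frac\delta2\Big)^2-\frac{2b^2\delta\lambda}{1-\lambda}.
$$

In particular, for every social network, $C_{\rm dyn}\to C_{\rm con}$ as $\delta\to0$ with the ratios $\beta_j/\delta$ and all other data fixed.

*Proof.* Let $\tilde u(t)=\sum_kg_ku(t-k)\in\mathcal U(C)$, and consider the profiles

$$
x=\sum_kg_k\hat x(t-k)=x^*+\sum_kG_k\tilde u(t-1-k)\in\mathcal X(C).
$$

Argue as in the first case of Theorem 2, now with Theorem 1(i). It shows that the supremum of $R(h(x))$ over these profiles is at least $1-\delta/2$. This gives the first inequality.

The weights $g_k$ increase up to $g_1\le\delta$ and then decrease. Hence $\tilde u(t-1)\le\tilde u(t)+\delta\mathbf 1$. By (3), $\sum_kkG_k\mathbf 1\le\frac{\lambda}{1-\lambda}\mathbf 1$. Therefore

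$$
x\le x^*+G\tilde u(t-1)+\frac{\delta\lambda}{1-\lambda}\mathbf 1,
$$

and (14) gives the second inequality. Finally, $\mathcal R$ does not change along the stated limit, and $\mathcal R(C)<1$ for $C<C_{\rm con}$. ∎

**Example 1 (sharpness).** Take two communities with $W=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $p=0$, $\Lambda=\Xi=\Theta=0$, $\beta_j=1$ and $\delta_j=\delta$. Then $\mathcal R(C)=C/(2\delta)$ for $C\le2$, so $C_{\rm con}=2\delta$.

Now spend a budget $C\in(\delta(2-\delta),1]$ on the two communities alternately. If $\|a(t)\|_\infty\le\eta$ eventually, then (4) gives $\liminf s_j\ge1-O(\eta)$. For small $\eta$, the alternating gains eventually exceed $2-\delta$ by a fixed amount. The periodic solution in Corollary 1 then becomes exponentially growing, a contradiction.

With Theorem 3, this gives $C_{\rm dyn}=\delta(2-\delta)$. So the constant $1-\delta/2$ is sharp, and $1+\delta$ in (11) cannot be replaced by anything below $2/(2-\delta)$.

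**Example 2 ($\Phi$ cannot be dropped).** Let $n\ge2$, $W=(I+J)/2$, and $\tilde W_{j,j-1}=1$ cyclically. Take

- $p=0$, $\xi_j=0$, $\alpha_j=1/j$ and $\lambda_j=1-1/j$;
- $\gamma_j=\theta_j=1/4$ and $\delta_j=\delta=1/(20n)$;
- $\beta_n=1$, and $\beta_j=\delta/2$ for $j<n$.

Here $K=4$, and $x_n(t+1)=\frac1n\sum_ju_j(t-n+j)$ for $t\ge n$. A constant nudge gives $h_n\le20C^2/n$ and $h_j\le1/2$ for $j<n$. Hence $C_{\rm con}\ge\sqrt{n/20}$.

Instead, set $u_j(t)=1$ when $t-j\equiv0$ or $1\pmod n$, and $u_j(t)=0$ otherwise. Then $x_n=1$ at two consecutive times in each period. While $\|a\|_\infty\le1/40$, we have $s_n\ge1/5$ at the second of these times. Thus $a_n$ grows in each period by a factor of at least $1.1(1-\delta)^n>1$, and $C_{\rm dyn}\le2$.

**Corollary 2.** Computing $C_{\rm dyn}$ is NP-hard, even under Assumption 3 with $\Lambda=\Xi=\Theta=0$.

*Proof.* Take a connected graph on $n\ge2$ vertices with adjacency matrix $\mathcal A$, degrees $k_j$ and clique number $\omega$. Put $W_{ij}=\mathcal A_{ij}/k_i$, $p=0$, $\gamma_j=1/2$, $\delta_j=\delta=n^{-2}$ and $\beta_j=2\delta k_j$. Then $R_0(u)=2\rho(\mathrm{diag}(u)\mathcal A)$.

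The Motzkin–Straus theorem [17] states that $z^\top\mathcal Az\le(1-1/\omega)(\mathbf 1^\top z)^2$ for all $z\ge0$. Apply it to $z=\sqrt u\,v$, where $v\ge0$ has Euclidean norm one. This gives $R_0(u)\le2(1-1/\omega)\mathbf 1^\top u$, with equality when $u$ is uniform on a maximum clique. Thus $\mathcal R(C)=2(1-1/\omega)C$ for $C\le1$. By Theorem 3,

$$
\Big(1-\frac1{2n^2}\Big)\frac{\omega}{2(\omega-1)}\le C_{\rm dyn}\le\frac{\omega}{2(\omega-1)}.
$$

These intervals are disjoint for $\omega=2,\dots,n$. So $C_{\rm dyn}$ determines the clique number, which is NP-hard to compute [18]. ∎

### C. Directed networks

We now drop Assumption 3. Let $\mathcal H$ be the undirected graph that joins $i$ and $j$ whenever $W_{ij}>0$ or $\lambda_i\tilde W_{ij}>0$. Let $\mathrm{vol}(k)$ be a function with $k^{-1}\ln\mathrm{vol}(k)\to0$. Polynomial bounds, as on lattices, are the main example.

**Theorem 4.** Let Assumption 1 hold, and let $\nu,\varepsilon>0$. Suppose that:

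- every ball of radius $k$ in $\mathcal H$ has at most $\mathrm{vol}(k)$ nodes;
- $\alpha_j,\gamma_j,\delta_j,1-\delta_j\ge\nu$ for all $j$;
- $R_0(\bar u)\ge1+\varepsilon$.

Then $C_{\rm dyn}\le C_0$, where $C_0$ depends only on $\nu$, $\varepsilon$ and $\mathrm{vol}$.

*Proof.* Let $\bar x=G\mathbf 1$ and $\bar s=\sigma(\bar x)$. Then $\bar x_j\ge\nu$, $\psi_j(\bar x_j)\ge\nu^2$ and $\bar s_j\ge\nu^2$. Put

$$
c=\frac{1+\varepsilon/2}{1+\varepsilon},\qquad M=I-\Delta+c\,\Delta\,h(\bar x)W.
$$

Applying $M$ to the right Perron vector of $h(\bar x)W$ shows that $\rho(M)\ge1+\nu\varepsilon/2$. Let $y>0$ be the left Perron vector of $M$, and set $V(a)=\max_jy_ja_j$.

The feedback law works in blocks of $2L+H$ steps. At the start $t$ of a block, choose $j$ maximizing $y_ja_j(t)$. Throughout the block, apply $u_i=\bar u_i$ on the ball of radius $H+L$ about $j$, and $u_i=0$ elsewhere. This uses a budget of at most $\mathrm{vol}(H+L)$.

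At a nudged node,

$$
\bar x_i-x_i(\tau+1)\le\lambda_i\big(\tilde W(\bar x-x(\tau))\big)_i.
$$

Iterating $L$ times gives $\bar x_i-x_i\le(1-\nu)^L$ on the ball $B$ of radius $H$, from time $t+L$ to the end of the block.

Suppose that $\|a\|_\infty\le\eta$ during the block. By (4), from time $t+2L$ on,

$$
\bar s_i-s_i\le(1-\nu^2)^L+\nu^{-2}\big((1-\nu)^L+2\eta\big)\qquad(i\in B).
$$

Choose $L$ and $\eta$, depending only on $\nu$ and $\varepsilon$, so that these bounds imply $x_is_i\ge c\,\bar x_i\bar s_i$. During the last $H$ steps we then have $a_i(\tau+1)\ge(Ma(\tau))_i$ for $i\in B$.

For $k\le H$, column $j$ of $M^k$ is supported in $B$. Also $a_j(t+2L)\ge\nu^{2L}a_j(t)$. Therefore

$$
a_i(t+2L+H)\ge\nu^{2L}(M^H)_{ij}\,a_j(t)\qquad\text{for all }i.
$$

The sum $\sum_iy_i(M^H)_{ij}=\rho(M)^Hy_j$ has at most $\mathrm{vol}(H)$ nonzero terms. Keeping the largest one gives

$$
V\big(a(t+2L+H)\big)\ge\frac{\nu^{2L}(1+\nu\varepsilon/2)^H}{\mathrm{vol}(H)}\,V\big(a(t)\big).
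$$

Choose $H$ so that this factor is at least $2$. If $\|a\|_\infty\le\eta$ from some time on, then $V$ doubles in every later block, which is impossible. So $C_0=\mathrm{vol}(H+L)$ launches adoption. ∎

**Corollary 3.** Consider a ring of $n\ge3$ identical communities with $p=0$, $\Lambda=0$, $W_{j,j-1}=w$ and $W_{j,j+1}=1-w$, where $1/2<w<1$. Suppose that $\bar h=h_j(\alpha_j)$ satisfies

$$
1<\bar h<\frac1{2\sqrt{w(1-w)}}.
$$

Then $C_{\rm dyn}$ is bounded independently of $n$, while $C_{\rm con}\ge n\sqrt{(1-w)/w}$.

*Proof.* Since $R_0(\bar u)=\bar h$, the first claim follows from Theorem 4.

Let $\zeta=\sqrt{w/(1-w)}$ and $u\in\mathcal U(n/\zeta)$. By the arithmetic-geometric mean inequality, $\prod_ju_j\le\zeta^{-n}$. So there are $t_j\in[u_j,1]$ with $\prod_jt_j=\zeta^{-n}$. The relations $y_j=\zeta t_jy_{j-1}$ then define a positive vector on the ring, and

$$
\frac{(Wy)_j}{y_j}=\frac w{\zeta t_j}+(1-w)\zeta t_{j+1}\le\frac{2\sqrt{w(1-w)}}{t_j}.
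$$

As $\sigma_j$ is nondecreasing, $h_j(\alpha_ju_j)\le\bar h\,t_j$. The Collatz–Wielandt bound gives $R_0(u)\le2\bar h\sqrt{w(1-w)}<1$. ∎

When $w$ is close to $1/2$, a constant policy for this ring must spend almost the full budget $n$. At $w=1/2$, by contrast, (11) bounds the ratio by $K$ for every $n$ and every $\bar h>1$.

## V. Conclusion

We bounded the budget that time-varying nudges can save when launching adoption. With reciprocal physical contacts, the saving is at most a factor $K\Phi$ that does not involve the physical network. It is at most $1+\delta$ for a well-mixed opinion layer, a common dismissing rate and $\Theta=0$. The saving can grow without bound when contacts are directed, or when the social layer makes successive nudges arrive together.

These results concern launching adoption from every positive seed. They do not compare long-run adoption levels or the quadratic cost of [1]. When $\Xi\ne0$, they also do not cover the maintenance of adoption that is already large. For $\Phi=1$, $\Theta=0$ and a common $\delta$, the worst budget ratio lies between $2/(2-\delta)$ and $1+\delta$, and its exact value remains open. We also do not know whether $K$ can be replaced by an absolute constant for heterogeneous rates.
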